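# A short proof of fuzzy optimality conditions in control of the obstacle problem

Claude

*Autonomous unpublished manuscript*

**Abstract.** Outrata, Jarušek and Stará derived fuzzy optimality conditions for control of an elliptic obstacle problem with a continuously differentiable objective and closed control and state constraints, assuming calmness of the constraint system. Their proof rests on the directional differentiability of the solution map and on the strong local fuzzy sum rule. We prove their theorem, under the same assumptions, without either tool. The multipliers come from one smooth penalty function, and their signs are found by testing along line segments. The proof also bounds the multipliers independently of the tolerance. In one space dimension, the limiting conditions then follow by a direct passage to the limit.

**Keywords.** Obstacle problem, fuzzy optimality conditions, calmness, exact penalty, capacity.

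## 1 Introduction

Optimality conditions for control of the obstacle problem go back to Mignot [14], who obtained them from the directional derivative of the solution map. In the absence of control and state constraints, this leads to the conditions now called *strong stationarity*, cf. [17]. With constraints they may fail. Weaker systems were derived, among others, in [9] for control constraints, in [15] for pointwise state constraints and in [11] for strings.

Outrata, Jarušek and Stará [16, Theorem 4.3] showed that, under a calmness condition, strong stationarity still holds approximately, at points arbitrarily close to a local solution. (We use the numbering of the preprint version of [16].) They compute the tangent cone to the graph of the solution map from Mignot's theorem and then find its polar. Next they verify a uniform lower semicontinuity property and invoke the strong local fuzzy sum rule [3], [10]. A separate argument, using coderivatives and sequential normal compactness, bounds the multipliers when there are no state constraints.

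Later work offers substitutes for these steps. Strong stationarity and Fréchet normals to complementarity sets can be treated through polyhedricity [8], [18]. General approximate stationarity conditions are derived in [13] from Ekeland's principle and a fuzzy sum rule.

This note has three aims:

(i) to prove [16, Theorem 4.3] without sensitivity analysis and without subdifferential calculus;

(ii) to obtain bounded multipliers from the same argument, for all constraints that the theorem admits;

(iii) to deduce the other two theorems of [16], on the unconstrained problem and on strings.

The proof of (i) and (ii) quotes only the bipolar theorem and the basic properties of Sobolev functions listed in Section 2.

The individual devices have precedents, and our contribution is the short route through them. Lemma 2.1 is Mignot's description of the tangent cone [14], and Lemma 2.2 is a Hilbert space case of the Borwein–Preiss principle [2]. Both are proved here. The two families of segments in Lemma 3.1 correspond to the auxiliary programs used by Wachsmuth [18], and the truncation in that lemma is the one behind polyhedricity [7], [14]. The passage from calmness to an exact penalty is classical [4], [5], and doubling the variables is the idea behind fuzzy calculus [3], [10]. The use of the compact embedding in dimension one is due to [11].

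Section 2 states the problem and proves two auxiliary facts. Section 3 derives the sign conditions and treats the unconstrained problem. The main result is Theorem 4.3 in Section 4, and Section 5 deals with dimension one.

Products of Hilbert spaces carry the Hilbert product norm, and $D^\circ$ is the negative polar of a cone $D$. We write $z^\pm=\max\{\pm z,0\}$. For a closed subset $Z$ of a Hilbert space $H$ and $\bar z\in Z$, the *Fréchet normal cone* is

$$\widehat N_Z(\bar z)=\{\zeta\in H^*;\ \langle\zeta,z-\bar z\rangle\le o(\|z-\bar z\|)\text{ as }z\to\bar z,\ z\in Z\}.$$

The *limiting normal cone* $N_Z(\bar z)$ consists of the weak limits of sequences $\zeta_k\in\widehat N_Z(z_k)$ with $z_k\to\bar z$, $z_k\in Z$. Three facts are immediate from the definition.

- **(N1)** If a Fréchet differentiable function $F$ has a local minimum on $Z$ at $\bar z$, then $-\nabla F(\bar z)\in\widehat N_Z(\bar z)$.
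- **(N2)** If the segment $[\bar z,\bar z+h]$ lies in $Z$, then $\langle\zeta,h\rangle\le0$ for all $\zeta\in\widehat N_Z(\bar z)$.
- **(N3)** Each component of a Fréchet normal to a product of sets is a Fréchet normal to the corresponding factor.

## 2 Problem formulation and preliminaries

Let $\Omega\subset\mathbb R^d$ be open, let $V=H_0^1(\Omega)$ with the $H^1$-norm, and put $D=\{v\in V;\ v\ge0\text{ a.e.}\}$. We study the problem

$$\begin{array}{ll}\text{minimize}&\varphi(x,y)\\ \text{subject to}&0\in\mathscr Ay-x+a+N_D(y),\quad x\in\omega,\quad y\in\Xi.\end{array}\tag{2.1}$$

The following assumptions hold throughout:

- $a\in V^*=H^{-1}(\Omega)$, and $\mathscr A:V\to V^*$ is bounded, linear and elliptic;
- $\omega\subset V^*$ and $\Xi\subset V$ are nonempty and closed, not necessarily convex;
- $\varphi$ is continuously differentiable on $U:=V^*\times V$.

Since $D$ is a cone,

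$$N_D(y)=\{\nu\in D^\circ;\ \langle\nu,y\rangle=0\}\quad\text{for }y\in D,$$

and $N_D(y)=\emptyset$ otherwise. Hence the graph of the solution map $S$ of the variational inequality,

$$G=\{(x,y)\in U;\ x-a-\mathscr Ay\in N_D(y)\},$$

is closed. We call $\mu=x-a-\mathscr Ay$ the *slack* of $(x,y)$.

We need the following standard facts. For (P1) and (P2) see [1, Section 6.4.3] or [6, Sections 2.1, 2.2]. As usual, "q.e." means outside a set of zero capacity.

- **(P1)** Each $z\in V$ has a quasi-continuous Borel representative, unique q.e., which we always use. If $z\in D$, then $z\ge0$ q.e. A convergent sequence in $V$ has a subsequence converging q.e. to its limit. Countable unions of sets of zero capacity have zero capacity.
- **(P2)** Each $\nu\in D^\circ$ is a nonpositive Radon measure that vanishes on Borel sets of zero capacity. Every $z\in V$ is $\nu$-integrable, and $\langle\nu,z\rangle=\int z\,d\nu$.
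- **(P3)** If $z\in V$, then $z^\pm\in V$ and $\|z^\pm\|\le\|z\|$. Consequently, if $(z_n)$ is bounded in $V$ and $z_n\to z$ in $L^2(\Omega)$, then $z_n^\pm\rightharpoonup z^\pm$ in $V$.

For $y\in D$ put $I(y)=\{s\in\Omega;\ y(s)=0\}$. Every $\nu\in N_D(y)$ is concentrated on $I(y)$, because $\int y\,d\nu=0$.

**Lemma 2.1.** *For $y\in D$ and $z\in V$ the following are equivalent:*

*(a) $z\ge0$ q.e. on $I(y)$;*

*(b) $\langle\nu,z\rangle\le0$ for all $\nu\in N_D(y)$;*

*(c) there are $z_n\to z$ in $V$ and $t_n>0$ such that $z_n\ge-t_ny$.*

*Proof.* By (P2), (a) implies (b). The convex cone $R=\{v\in V;\ v\ge-ty\text{ for some }t>0\}$ contains $D$ and $\pm y$, so $R^\circ\subset N_D(y)$. Thus (b) gives $z\in R^{\circ\circ}=\overline R$, which is (c). Finally, the functions $z_n$ in (c) are nonnegative q.e. on $I(y)$, and (a) follows from (P1). □

**Lemma 2.2.** *Let $Z$ be a closed subset of a Hilbert space $H$, let $f\in C^1(H)$, $z_0\in Z$ and $0<3\sigma<r$. Suppose that $f\ge f(z_0)-\sigma^2$ on $Z'=\{z\in Z;\ \|z-z_0\|\le r\}$. Then there are $\bar z\in Z$ and $\zeta\in\widehat N_Z(\bar z)$ with*

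$$\|\bar z-z_0\|\le3\sigma,\qquad\|\nabla f(\bar z)+\zeta\|\le12\sigma.$$

*Proof.* Starting from $f_0=f$ and $z_0$, define inductively $f_{n+1}=f_n+2^{-n}\|\cdot-z_n\|^2$ and points $z_n\in Z'$ such that

$$f_n(z_n)\le\inf_{Z'}f_n+8^{-n}\sigma^2.\tag{2.2}$$

Since $f_{n+1}(z_n)=f_n(z_n)$, applying (2.2) for $n+1$ and then for $n$ gives

$$f_n(z_{n+1})+2^{-n}\|z_{n+1}-z_n\|^2\le f_n(z_n)+8^{-n-1}\sigma^2\le f_n(z_{n+1})+\tfrac98\,8^{-n}\sigma^2.$$

Hence $\|z_{n+1}-z_n\|\le\frac32\,2^{-n}\sigma$. So $z_n\to\bar z\in Z'$, and $\|\bar z-z_n\|\le3\sigma$ for all $n\ge0$.

The functions $f_n$ converge uniformly on $Z'$ to $f+P$, where $P$ is the continuous quadratic function $\sum_{n\ge0}2^{-n}\|\cdot-z_n\|^2$. By (2.2), $\bar z$ minimizes $f+P$ on $Z'$. As $3\sigma<r$, it is a local minimizer on $Z$. By (N1) we may take $\zeta=-\nabla(f+P)(\bar z)$, because $\|\nabla P(\bar z)\|\le\sum_{n\ge0}2^{1-n}\cdot3\sigma=12\sigma$. □

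## 3 Unconstrained case

Let $(x,y)\in G$ have slack $\mu$. The *sign conditions at $(x,y)$* on a pair $(p,\eta)\in V\times V^*$ are

$$\begin{array}{ll}
\text{(a)}&p\ge0\ \text{ q.e. on }I(y);\\
\text{(b)}&p=0\ \ \mu\text{-a.e.};\\
\text{(c)}&\langle\eta,z\rangle=0\ \text{ for all }z\in V\text{ with }z=0\text{ q.e. on }I(y);\\
\text{(d)}&\langle\eta,z\rangle\le0\ \text{ for all }z\in D\text{ with }\langle\mu,z\rangle=0.
\end{array}\tag{3.1}$$

In [16], condition (a) is required on $I(y)\setminus\operatorname{supp}\mu$ and condition (b) on $\operatorname{supp}\mu$, while (c) and (d) are the same. So (3.1) contains the sign conditions of that paper.

To derive (3.1), observe that the relation $\mu\in N_D(y)$ is convex in $\mu$ for fixed $y$, and convex in $y$ for fixed $\mu$.

**Lemma 3.1.** *Let $(x,y)\in G$, $(p,q)\in\widehat N_G(x,y)$ and $\eta=\mathscr A^*p+q$. Then $(p,\eta)$ satisfies (3.1).*

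*Proof. Moving the slack.* For $\nu\in N_D(y)$, the segment from $(x,y)$ to $(x+\nu-\mu,y)$ lies in $G$. So $\langle\nu-\mu,p\rangle\le0$ by (N2). The choices $\nu=0$ and $\nu=2\mu$ give $\langle\mu,p\rangle=0$. Hence $\langle\nu,p\rangle\le0$ for all $\nu\in N_D(y)$, and Lemma 2.1 yields (a). In particular $p\ge0$ $\mu$-a.e., and $\int p\,d\mu=0$ yields (b).

*Moving the state.* Suppose that

$$y+z\in D\quad\text{and}\quad\langle\mu,z\rangle=0.\tag{3.2}$$

The segment from $(x,y)$ to $(x+\mathscr Az,y+z)$ has constant slack $\mu$ and lies in $G$. So $\langle\eta,z\rangle\le0$ by (N2), which proves (d).

If $|z|\le y$, then $z=0$ $\mu$-a.e., and both $z$ and $-z$ satisfy (3.2). Therefore $\eta$ vanishes on all functions whose modulus is bounded by a multiple of $y$.

Now let $z=0$ q.e. on $I(y)$, and take $z_n,t_n$ from Lemma 2.1(c). Since $0\le z_n^-\le t_ny$, we have $\langle\eta,z_n^-\rangle=0$, and so $\langle\eta,z^-\rangle=0$ by (P3). The same argument for $-z$ gives $\langle\eta,z^+\rangle=0$. This proves (c). □

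As a first consequence we recover [16, Theorem 3.4].

**Theorem 3.2.** *Let $\omega=V^*$ and $\Xi=V$, and let $(\hat x,\hat y)$ be a local solution of (2.1). Then some pair $(p,\eta)$ satisfies (3.1) at $(\hat x,\hat y)$ and*

$$\nabla_x\varphi(\hat x,\hat y)+p=0,\qquad\nabla_y\varphi(\hat x,\hat y)-\mathscr A^*p+\eta=0.$$

*Proof.* By (N1), Lemma 3.1 applies to $(p,q)=-\nabla\varphi(\hat x,\hat y)$. □

## 4 Constrained case

Put $W=\omega\times\Xi$. The perturbation map of [16] is

$$M(e)=\{u\in G;\ u-e\in W\},\qquad e\in U,$$

so that $M(0)$ is the feasible set of (2.1).

**Definition 4.1.** The map $M$ is *calm* at $(0,\hat u)$, where $\hat u\in M(0)$, if there are $L,\rho>0$ with the following property. Whenever $\|e\|\le\rho$, $u\in M(e)$ and $\|u-\hat u\|\le\rho$, some $\tilde u\in M(0)$ satisfies $\|u-\tilde u\|\le L\|e\|$.

**Lemma 4.2.** *Let $\hat u$ be a local solution of (2.1), and let $M$ be calm at $(0,\hat u)$. Then there are $r,\ell,K>0$ such that $\|\nabla\varphi\|\le\ell$ within distance $r$ of $\hat u$, and*

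$$\varphi(\hat u)\le\varphi(u)+K\|u-w\|\tag{4.1}$$

*for all $u\in G$ and $w\in W$ within distance $r$ of $\hat u$.*

*Proof.* Decrease $\rho$ so that, on the closed ball of radius $\rho$ about $\hat u$, the point $\hat u$ is optimal and $\|\nabla\varphi\|$ is bounded by some $\ell>0$. Put $r=\rho/(2L+2)$ and $K=\ell L$. Since $u\in M(u-w)$ and $\|u-w\|\le2r$, there is a feasible $\tilde u$ with $\|u-\tilde u\|\le L\|u-w\|$. It lies in that ball, so $\varphi(\hat u)\le\varphi(\tilde u)\le\varphi(u)+K\|u-w\|$. □

We can now prove the main result.

**Theorem 4.3.** *Let $\hat u=(\hat x,\hat y)$ be a local solution of (2.1), and let $M$ be calm at $(0,\hat u)$. Then there is a constant $C$ such that for every $\varepsilon>0$ one can find*

- *points $(x,y)\in G$ and $(x',y')\in\omega\times\Xi$, both at distance less than $\varepsilon$ from $\hat u$,*
- *a pair $(p,\eta)\in V\times V^*$ satisfying (3.1) at $(x,y)$,*
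- *normals $\gamma\in\widehat N_\omega(x')$ and $\psi\in\widehat N_\Xi(y')$,*

*for which $|\varphi(x,y)-\varphi(\hat x,\hat y)|<\varepsilon$ and*

$$\left\|\begin{pmatrix}\nabla_x\varphi(x,y)+p+\gamma\\ \nabla_y\varphi(x,y)-\mathscr A^*p+\eta+\psi\end{pmatrix}\right\|<\varepsilon.\tag{4.2}$$

*Moreover, each of $p,\eta,\gamma,\psi$ has norm at most $C$.*

*Proof.* Take $r,\ell,K$ from Lemma 4.2 and fix $0<\sigma<\min\{1,\ r/3,\ \varepsilon/(24+3\ell)\}$. On $U\times U$ define the $C^1$ function

$$f(u,w)=\varphi(u)+g(u-w),\qquad g(e)=\sqrt{K^2\|e\|^2+\sigma^4}.$$

Note that $g(e)\ge K\|e\|$, $g(0)=\sigma^2$ and $\|\nabla g\|\le K$. By (4.1), we have $f\ge\varphi(\hat u)=f(\hat u,\hat u)-\sigma^2$ at all points of $G\times W$ within distance $r$ of $(\hat u,\hat u)$.

Apply Lemma 2.2 with $Z=G\times W$ and $z_0=(\hat u,\hat u)$. We obtain points $u=(x,y)\in G$ and $w=(x',y')\in W$ within $3\sigma$ of $\hat u$, and a Fréchet normal $(\zeta_1,\zeta_2)$ to $G\times W$ at $(u,w)$, such that

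$$\|\nabla\varphi(u)+\lambda+\zeta_1\|\le12\sigma,\qquad\|-\lambda+\zeta_2\|\le12\sigma,\qquad\text{where }\lambda=\nabla g(u-w).\tag{4.3}$$

Write $\zeta_1=(p,q)$ and $\zeta_2=(\gamma,\psi)$, and put $\eta=\mathscr A^*p+q$. By (N3), $\gamma$ and $\psi$ are normals as required, and $(p,q)\in\widehat N_G(x,y)$. So (3.1) holds by Lemma 3.1.

By (4.3), $\|\nabla\varphi(u)+\zeta_1+\zeta_2\|\le24\sigma<\varepsilon$, which is (4.2). Also $3\sigma<\varepsilon$ and $|\varphi(u)-\varphi(\hat u)|\le3\ell\sigma<\varepsilon$.

Finally, $\|\lambda\|\le K$, so (4.3) bounds $\|\zeta_1\|$ and $\|\zeta_2\|$ by $\ell+K+12$. We may therefore take $C=(1+\|\mathscr A\|)(\ell+K+12)$. □

This contains [16, Theorem 4.3], whose three points are $(x_1,y_1)=(x_2,y_2)=(x,y)$ and $(x_3,y_3)=(x',y')$. The bound on the multipliers is obtained in [16, Lemma 4.6] for $\Xi=V$. Here it holds for every closed $\Xi$ allowed by the calmness assumption.

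**Remark 4.4.** As noted in [16], calmness is automatic if $\Xi=V$. Indeed, by ellipticity $S$ is single-valued and Lipschitz on $V^*$, with constant $l$, say [12, Theorem II.2.1]. If $(x,y)\in M(e_1,e_2)$, then $(x-e_1,S(x-e_1))$ is feasible and lies within $(1+l)\|e_1\|$ of $(x,y)$. This remark is the only place where we use ellipticity.

## 5 One-dimensional case

Since the multipliers are bounded, we can let $\varepsilon$ tend to zero.

**Theorem 5.1.** *Let $\Omega=(0,1)$, let $\hat u=(\hat x,\hat y)$ be a local solution of (2.1) with slack $\hat\mu$, and let $M$ be calm at $(0,\hat u)$. Then there are $\hat p\in V$ and $\hat\eta\in V^*$ such that*

$$0\in\nabla_x\varphi(\hat u)+\hat p+N_\omega(\hat x),\qquad0\in\nabla_y\varphi(\hat u)-\mathscr A^*\hat p+\hat\eta+N_\Xi(\hat y),\tag{5.1}$$

*and*

*(i) $\hat p=0$ on $\operatorname{supp}\hat\mu$;*

*(ii) $\langle\hat\eta,h\rangle=0$ for all $h\in V$ with $\{h\ne0\}\subset\{\hat y>0\}\cup\{\hat p<0\}$;*

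*(iii) $\langle\hat\eta,h\rangle\le0$ for all $h\in D$ with $\{h\ne0\}\subset\{\hat p>0\}$.*

*Proof.* Apply Theorem 4.3 with $\varepsilon=1/k$ and index the resulting objects by $k$. Along a subsequence the four multipliers converge weakly, with $p_k\rightharpoonup\hat p$ and $\eta_k\rightharpoonup\hat\eta$. Then (4.2) gives (5.1), and the slacks $\mu_k$ converge to $\hat\mu$ in norm.

The space $V$ embeds compactly in $C[0,1]$. Hence $y_k\to\hat y$ and $p_k\to\hat p$ uniformly. Points have positive capacity, so "q.e." means "everywhere".

By (3.1b), $\langle\mu_k,|p_k|\rangle=0$, and by (P3), $|p_k|\rightharpoonup|\hat p|$. Thus $\int|\hat p|\,d\hat\mu=0$, and (i) follows from the continuity of $\hat p$.

In (ii) we may assume $h\ge0$, by treating $h^+$ and $h^-$ separately. For $\delta>0$, the function $h_\delta=(h-\delta)^+$ vanishes outside the compact set $F=\{h\ge\delta\}$, and $h_\delta\to h$ in $V$ as $\delta\downarrow0$. So it suffices to prove (ii) and (iii) for $h_\delta$.

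In case (ii), uniform convergence gives $\max\{y_k,-p_k\}>0$ on $F$ for large $k$. By (3.1a), $F$ then does not meet $I(y_k)$, so $\langle\eta_k,h_\delta\rangle=0$ by (3.1c).

In case (iii), $p_k>0$ on $F$ for large $k$. Then $\mu_k(F)=0$ by (3.1b), so $\langle\eta_k,h_\delta\rangle\le0$ by (3.1d). In both cases it remains to let $k\to\infty$. □

For $\mathscr A=-\triangle$ and $\Xi=V$, calmness holds by Remark 4.4 and $N_\Xi(\hat y)=\{0\}$. We thus recover [16, Theorem 4.7], which is the main result of [11]. The test functions there are supported in $\{\hat y>0\}$, or in the closure of an open interval on which $\hat p$ has a strict sign. In the latter case they vanish outside that interval by continuity, so they are covered by (ii) and (iii).

## 6 Conclusion

The fuzzy conditions of [16] rest on two observations. Calmness makes a local solution an almost minimizer of a smooth function on $G\times W$. The graph $G$ contains enough segments to determine the signs of its Fréchet normals. Neither observation requires the derivative of the solution map or a sum rule, and both hold in every dimension.

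The limiting conditions of Theorem 5.1 depend in addition on uniform convergence, and we claim them only in dimension one. The obstruction to this limit passage for membranes is discussed in [16, Section 5].
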